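# Suppression Without Stability: Tight Bounds for Privacy-Oblivious Truncation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data transformation is *oblivious* to differential privacy if every $(\varepsilon,\delta)$-differentially private mechanism keeps its parameters when run on the transformed data. The standard way to ensure this is *stability*: neighboring inputs must give neighboring outputs under some coupling of the coins. We show that stability can be exponentially wasteful. Our task is to suppress tuples until at most $\ell$ of $d$ tuple types remain, keeping in expectation as large a fraction of the optimum as possible, up to an additive loss. As $d/\ell\to\infty$, the best worst-case fraction is $(1+o(1))/\ln(d/\ell)$ for stable transformations and $(1+o(1))/\ln\ln(d/\ell)$ for oblivious ones. Our constructions have additive loss $O(\ell)$ and do not depend on $\varepsilon$ or $\delta$. Our impossibility results allow any fixed additive loss. We also show that a transformation with finitely many outputs per input is oblivious exactly when it is stable in an amortized sense, over many independent runs.

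## 1. INTRODUCTION

Data is usually cleaned or truncated before a differentially private mechanism sees it. Wu, Wu, Zeng and Naughton [17] proposed a framework for such steps. They call a transformation *oblivious* if it can precede any private mechanism without changing that mechanism's guarantee. Their Theorem 7 shows that a transformation is oblivious if it maps neighbors to neighbors for every outcome of its coins. They then ask when *approximate projections* exist, that is, when a transformation can simplify the data and still approximately preserve a query.

Their sufficient condition is a form of *stability*, which also underlies most programming frameworks for differential privacy [9, 13]. In this paper we ask how much is lost by insisting on it. We give an asymptotically exact answer for a basic suppression task.

**Truncating the Universe.** Suppose that the output may contain at most $\ell$ of the $d$ tuple types. Without privacy, one keeps the $\ell$ most frequent types. This is far from stable, since one new tuple can break a tie and exchange two large groups. A safe transformation must give up some data. We call the fraction of the optimum that it guarantees to keep its *rate*.

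**Stability versus Obliviousness.** Stability forbids a large jump in the output, however unlikely the jump is. Obliviousness permits a jump if its probability is small enough to offset the group-privacy cost. The question is whether such rare jumps are useful.

As $d/\ell\to\infty$, we obtain the following optimal rates (Theorem 5).

| Transformations | Optimal rate |
|---|---|
| Stable, under any coupling | $(1+o(1))/\ln(d/\ell)$ |
| Oblivious | $(1+o(1))/\ln\ln(d/\ell)$ |

The first rate is already attained within the class of [17, Theorem 7], so better couplings cannot help. Leaving stability behind improves the approximation factor exponentially, and no oblivious transformation can improve it further. The new mechanism selects a type using noise with a doubly exponential upper tail. For $\ell=1$ it needs no fixed universe, and its guarantee depends only on the number of types present. The separation is asymptotic, and we make no claim about practical universe sizes.

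Section 2 gives definitions. Sections 3 and 4 treat stable and oblivious transformations, each with a negative result and then a mechanism for $\ell=1$. Section 5 extends the mechanisms to all $\ell$ and relates obliviousness to two relaxations of stability. Sections 6 to 8 discuss scope, earlier work and open questions. Proofs are in the appendix.

## 2. PRELIMINARIES

A database is a finitely supported vector $D$ of non-negative integer counts, indexed by *types*. We write $|D|=\|D\|_1$, and $0$ for the empty database. Databases are *neighbors*, written $D\sim D'$, if $\|D-D'\|_1\le1$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors and all events $E$.

A *transformation* $\mathcal P$ is a randomized map from databases to databases. We assume that it has finitely many possible outputs on each input. As in [17], the adversary sees only the output of $\mathcal M\circ\mathcal P$. Throughout, $\rho\ge1$ is an integer.

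DEFINITION 1 (STABILITY). *$\mathcal P$ is $\rho$-stable if, for all $D\sim D'$, some coupling satisfies $\|\mathcal P(D)-\mathcal P(D')\|_1\le\rho$ with probability one.*

The coupling may depend on the pair $D,D'$. The condition of [17, Theorem 7] is the special case in which $\rho=1$ and both runs use the same coins.

DEFINITION 2 (OBLIVIOUSNESS). *$\mathcal P$ is $\rho$-oblivious if, for all $\varepsilon,\delta\ge0$ and every $(\varepsilon,\delta)$-differentially private $\mathcal M$, the mechanism $\mathcal M\circ\mathcal P$ is $\big(\rho\varepsilon,\ \delta\sum_{j=0}^{\rho-1}e^{j\varepsilon}\big)$-differentially private.*

For $\rho=1$ this is [17, Definition 9], required at every privacy level, and we then drop the prefix. For larger $\rho$ it is the usual guarantee for groups of size $\rho$.

Call a function $f\ge0$ on databases *$\varepsilon$-smooth* if $f(Y)\le e^\varepsilon f(Y')$ whenever $Y\sim Y'$. Such a function is either identically zero or positive everywhere. The next test is a form of the multiplicative Kantorovich lifting [3].

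FACT 1. *$\mathcal P$ is $\rho$-oblivious if and only if, for all $\varepsilon>0$, all $\varepsilon$-smooth $f$ and all $D\sim D'$,*
$$\mathbb E f(\mathcal P(D))\le e^{\rho\varepsilon}\,\mathbb E f(\mathcal P(D')).\tag{1}$$
*For a given $\varepsilon$, (1) already follows if Definition 2 holds for $(\varepsilon,0)$-differentially private mechanisms with one-bit outputs.*

In particular, $\rho$-stable transformations are $\rho$-oblivious. Since (1) is linear, we may verify it after conditioning on coins shared by the two runs.

## 3. STABLE PROJECTIONS

We begin with an example of the task.

EXAMPLE 1. *A bag of (postal code, city) records should satisfy the dependency that the code determines the city. The largest repair by deletion keeps the most frequent city for each code [12]. Within one code, we must therefore reduce a histogram over $d$ cities to a single type. We would like to do this once, without affecting the guarantee of whichever private analysis is run later.*

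### 3.1 Modeling and a Negative Result

Let $\mathrm{top}_\ell(D)$ be the sum of the $\ell$ largest counts of $D$, and let $\mathrm{top}=\mathrm{top}_1$.

DEFINITION 3 (PROJECTION AND RATE). *An $\ell$-projection is a transformation such that $\mathcal P(D)\le D$ coordinatewise and $\mathcal P(D)$ has at most $\ell$ nonzero counts. It has rate $r$ if there is a constant $A$, the additive loss, such that for every $D$,*
$$\mathbb E|\mathcal P(D)|\ge r\cdot\mathrm{top}_\ell(D)-A .$$

Unless stated otherwise, the universe has $d\ge\max\{\ell,2\}$ types. Let $H_j=\sum_{i\le j}1/i$.

THEOREM 1. *Every $\rho$-stable $\ell$-projection has rate at most*
$$\frac{\rho}{1+H_d-H_\ell}\le\frac{\rho}{\ln(d/\ell)}.$$

To see why, draw the counts independently from a geometric distribution. A type that keeps many copies must still survive when its count is lowered somewhat. Lower counts are much more common, so there would be too many survivors.

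### 3.2 Gap Mechanism

Our mechanisms use an integer accuracy parameter $K\ge100$. They must also choose a noise scale from the data. We let the scale change only where the output is empty.

Draw $U$ uniformly from $[0,1)$ and form the grid $\{e^{(j+U)/K}:j\in\mathbb Z\}$. For an integer $v\ge1$, let $\hat v$ be the largest grid point not exceeding $v$, and let $\hat 0=0$. The *margin* $\tau(v)$ is the largest integer $t\ge0$ such that all non-negative integers within distance $t$ of $v$ have the same rounding as $v$.

LEMMA 1. *For every integer $v\ge0$:*

(a) $e^{-1/K}v\le\hat v\le v$.

(b) *$|\tau(v)-\tau(v+1)|\le1$, and both margins are zero if $v$ and $v+1$ round differently.*

(c) $\Pr[\tau(v)\ge\lfloor v/K^2\rfloor]\ge1-3/K$.

DEFINITION 4 (GAP MECHANISM). *Let $c=\mathrm{top}(D)$. Draw the grid and set $b=\hat c/(\ln(Kd)+K^3\rho)$.*

(1) Selection: *Draw independent standard exponentials $E_j$. Let $i$ maximize $D_i+bE_i$, breaking ties by index, and let $\Gamma$ be its lead over the runner-up.*

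(2) Suppression: *Output $\min\{\lfloor\rho\Gamma\rfloor,\tau(c),D_i\}$ copies of type $i$.*

For use in Section 5.1, we state utility in the following truncated form, which implies rate $r$:
$$\mathbb E\min\{|\mathcal P(D)|,\ Kr\cdot\mathrm{top}(D)\}\ge r\cdot\mathrm{top}(D)-2\quad\text{for all }D.\tag{2}$$
By concavity, (2) remains true when $r$ is decreased.

THEOREM 2. *The gap mechanism is a 1-projection that is $\rho$-stable for every fixed outcome of its coins. It satisfies (2) with*
$$r=\Big(1-\frac{5\ln K}{K}\Big)\frac{\rho}{\ln(Kd)+K^3\rho}.$$

## 4. OBLIVIOUS PROJECTIONS

### 4.1 A Negative Result

Suppose that a type keeps $h$ copies with small probability $p$, and otherwise keeps none. Test (1) with $\varepsilon=\ln(1/p)/h$. The test allows one more input tuple to multiply $p$ by roughly $p^{-\rho/h}$. Thus $\ln\ln(1/p)$ can change by about $\rho/h$ per tuple, which suggests a hard distribution with a doubly exponential tail.

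THEOREM 3. *For every $K\ge100$ there is $s_0(K)$ such that, if $d/\ell\ge s_0(K)$, every $\rho$-oblivious $\ell$-projection has rate at most*
$$\Big(1+\frac7K\Big)\frac{\rho}{\ln\ln(d/\ell)}.$$
*For any $\varepsilon_0>0$, this holds even if Definition 2 is required only for $\delta=0$ and $\varepsilon\le\varepsilon_0$.*

### 4.2 Light-Tail Mechanism

The matching mechanism has two ingredients.

**The Noise.** Let $q=1/K$ and $u_0=2\ln(eK/2)$. Define a continuous random variable $\xi$ by
$$S(u)=\Pr[\xi>u]=\begin{cases}1-\tfrac12e^{u/2}, & u\le0,\\ \tfrac12e^{-u/2}, & 0\le u\le u_0,\\ q\exp(-e^{u-u_0}), & u\ge u_0.\end{cases}$$
This is Laplace noise with a lighter upper tail. The maximum of $N\ge3$ copies exceeds $u_0+\ln\ln N$ with probability at most $q$. The next lemma shows that this noise can safely decide between two unrelated outputs, provided that we sometimes output nothing.

LEMMA 2. *Let $Y_1,Y_2$ be databases with at most $h$ tuples each. Let $Q_u$ equal $0$, $Y_1$ and $Y_2$ with probabilities $q$, $(1-q)S(u)$ and $(1-q)(1-S(u))$, respectively. For every $\varepsilon$-smooth $f$ and all real $u,u'$,*
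$$\mathbb E f(Q_u)\le e^{\varepsilon h|u-u'|}\,\mathbb E f(Q_{u'}).$$

**The Split.** A new tuple can affect both the selected type and the number of copies kept. Either effect alone may use the whole allowance in (1). We separate them by writing $D=x+y$, where
$$x_i=\lfloor D_i/K\rfloor,\qquad y_i=D_i-x_i.$$
Adding a tuple to $D$ adds one to a single coordinate of exactly one of $x$ and $y$. We call these cases an *$x$-step* and a *$y$-step*. Note that
$$(K-1)x_i\le y_i\le(K-1)(x_i+1).\tag{3}$$

DEFINITION 5 (LIGHT-TAIL MECHANISM). *Split $D=x+y$, and let $m=\mathrm{top}(x)$ and $n=|x|$.*

(1) Scaling: *Draw the grid and set $a=\lceil\hat m/K\rceil$. If $\hat m\le a$, output $0$. Otherwise set*
$$N=\Big\lceil\frac{2K\hat n}{\hat m}\Big\rceil,\qquad b=\frac{(K-1)(\hat m-a)}{\ln\ln N+K^3\rho},\qquad h=\lfloor\rho b\rfloor .$$

(2) Selection: *The candidates are the types whose score $y_i-(K-1)a$ is positive, together with enough dummies of score zero to make $N$ candidates. Add an independent copy of $b\xi$ to each score. The largest noisy score wins.*

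(3) Suppression: *Independently, with probability $q$, output $0$. Also output $0$ if a dummy wins. Otherwise output $\min\{h,\tau(m),\tau(n),x_i-a\}$ copies of the winning type $i$.*

This is well defined. By (3), a type with positive score has $x_i\ge a$. Hence there are at most $n/a\le2K\hat n/\hat m\le N$ such types.

THEOREM 4. *Over any finite or countable universe, the light-tail mechanism is a $\rho$-oblivious 1-projection. If $D$ has at most $d$ nonzero counts, then with probability at least $1-9/K$,*
$$|\mathcal P(D)|\ge\Big(1-\frac3K\Big)\frac{\rho\cdot\mathrm{top}(D)}{\ln\ln(3Kd)+K^3\rho}-2.\tag{4}$$
*In particular, on a universe of $d$ types it satisfies (2) with $r=(1-12/K)\rho/(\ln\ln(3Kd)+K^3\rho)$.*

The mechanism is not given $d$, $\varepsilon$ or $\delta$. It therefore also applies in the dynamic-universe model of [17].

## 5. EXTENSIONS

### 5.1 Keeping Many Types

Hashing the types into $\ell$ blocks and keeping one per block loses a constant factor to collisions. To preserve the leading constant, we use about $K\ell$ blocks and stably switch off all but at most $\ell$ of them.

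LEMMA 3. *Suppose that a 1-projection on $\lfloor3d/\ell\rfloor$ types satisfies (2) with $r\le K^{-20}$. Then there is an $\ell$-projection on $d$ types with rate $(1-8/K)r$ and additive loss $5\ell$. The construction preserves $\rho$-obliviousness. It also preserves $\rho$-stability for every fixed outcome of the coins.*

Let $r_{\rm st}$ and $r_{\rm ob}$ be the suprema of the rates of $\rho$-stable and $\rho$-oblivious $\ell$-projections on $d$ types. We can now state the main result.

THEOREM 5. *For fixed $\rho$, as $d/\ell\to\infty$,*
$$r_{\rm st}=(1+o(1))\frac{\rho}{\ln(d/\ell)},\qquad r_{\rm ob}=(1+o(1))\frac{\rho}{\ln\ln(d/\ell)}.$$
*Moreover, once $d/\ell$ exceeds an absolute constant, the following hold uniformly in $\rho$:*
$$r_{\rm st}=\Theta\Big(\min\Big\{1,\frac{\rho}{\ln(d/\ell)}\Big\}\Big),\qquad r_{\rm ob}=\Theta\Big(\min\Big\{1,\frac{\rho}{\ln\ln(d/\ell)}\Big\}\Big).$$
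*All these rates are achieved with additive loss $5\ell$.*

### 5.2 Two Relaxations of Stability

One might hope that small *expected* changes are enough for obliviousness. They are not.

FACT 2. *For every $d$, there is a 1-projection with rate at least an absolute positive constant whose outputs on any two neighbors can be coupled at expected distance at most one.*

By Theorem 3, this projection is $\rho$-oblivious only if $\rho=\Omega(\ln\ln d)$.

The relaxation that does capture obliviousness is a worst-case bound over many runs. Let $w_n(D,D')$ be the least $w$ with the following property: an i.i.d. sequence $Y_1,\dots,Y_n$ from $\mathcal P(D)$ can be coupled with an i.i.d. sequence $Y'_1,\dots,Y'_n$ from $\mathcal P(D')$ so that $\sum_t\|Y_t-Y'_t\|_1\le w$ with probability one.

THEOREM 6. *A transformation with finitely many outputs per input is $\rho$-oblivious if and only if, for all $D\sim D'$,*
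$$\limsup_{n\to\infty}w_n(D,D')/n\le\rho.$$

Stability is the condition $w_1\le\rho$. Thus [17, Theorem 7] has a converse once general couplings and amortization are allowed. Theorem 5 shows that amortization cannot be dropped.

## 6. ON THE SCOPE OF THE GAIN

**Approximate Projections.** In [17, Definition 10], take the original query to be $\mathrm{top}(D)$, the new query to be $|Y|$, and the utility of an answer $v$ to be $v+2$. Fix a failure probability $\beta\in(0,1)$. Theorem 4 gives a $(\beta,\gamma)$-approximation by an oblivious 1-projection with $e^\gamma=(1+o(1))\ln\ln d$. Conversely, any $(\beta,\gamma)$-approximation has rate $(1-\beta)e^{-\gamma}$. So oblivious 1-projections need $e^\gamma\ge(1-\beta-o(1))\ln\ln d$, and stable ones need $e^\gamma\ge(1-\beta)\ln d$.

**The Later Mechanism.** Privacy of $\mathcal M$ is needed only on databases with at most $\ell$ types. Any two such databases are joined by a shortest path through their coordinatewise minimum. Hence a bounded $\varepsilon$-smooth function $f$ on this class extends to all databases by $Y\mapsto\sup_Z e^{-\varepsilon\|Y-Z\|_1}f(Z)$, and the proof of Fact 1 applies.

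**Limitations.** Our lower-order terms are large, so the proved guarantees cross only at enormous $d/\ell$. Our negative results concern transformations that must work for arbitrarily small $\varepsilon$. If $\varepsilon$ is known and the counts are large enough, one can instead spend part of the budget on private selection. We also assume exact sampling of real-valued noise.

## 7. RELATED WORK

The closest work is that of Wu et al. [17], which generalizes the transaction truncation of Zeng, Naughton and Cai [19]. Stable transformations go back to McSherry [13]; see [9] for a survey and [8] for a recent use of the fixed-coin condition. Definition 1 bounds an $\infty$-Wasserstein distance, a standard sufficient condition for privacy with random inputs [11, 16]. Hu, Sanyal and Schölkopf [10] bound the cost of non-private preprocessing under additional smoothness assumptions on the later mechanism. Miranda-Pascual, Parra-Arnau and Strufe [15] bound the privacy parameters that result from a given suppression algorithm. To our knowledge, neither optimal rate in Theorem 5, nor an unbounded utility gap between the two classes, was previously known.

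Several of our tools come from elsewhere. The gap mechanism uses the exponential-shift argument of Miller, Peng and Xu [14], and the gap of a noisy maximum also appears in [5]. Margins on a shifted logarithmic grid follow the propose-test-release method of Dwork and Lei [6]. Dagan and Kur [4] use very light-tailed noise to control a maximum of many noise terms. Lemma 2 is related in spirit to privacy amplification by randomized post-processing [2].

For Theorem 6, the link between exponential moments and domination of long sums is known on the real line [1]. The entropy condition in our proof appears in Yu's large-deviation analysis of Strassen's transport problem [18], and we follow his reduction to empirical distributions. Our addition there is the equivalence with obliviousness.

## 8. CONCLUSION

For truncating a universe by suppression, stability costs a logarithmic factor and obliviousness costs only a doubly logarithmic one. Both factors have leading constant one. We leave open whether larger gaps occur for other constraints, such as bounded degree in graphs, and what the optimal rate is when Rényi guarantees must be preserved.

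## 9. REFERENCES

[1] G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.

[2] B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. arXiv:1905.12264.

[3] K. Chatzikokolakis, D. Gebler, C. Palamidessi, and L. Xu. Generalized bisimulation metrics. In *CONCUR*, 2014.

[4] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817.

[5] Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. *PVLDB*, 2019.

[6] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[8] V. Feldman, A. McMillan, and K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139.

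[9] M. Gaboardi, M. Hay, and S. Vadhan. Programming frameworks for differential privacy. arXiv:2403.11088.

[10] Y. Hu, A. Sanyal, and B. Schölkopf. Provable privacy with non-private pre-processing. arXiv:2403.13041.

[11] Y. Kawamoto and T. Murakami. Local obfuscation mechanisms for hiding probability distributions. arXiv:1812.00939.

[12] E. Livshits, B. Kimelfeld, and S. Roy. Computing optimal repairs for functional dependencies. In *PODS*, 2018.

[13] F. McSherry. Privacy integrated queries. In *SIGMOD*, 2009.

[14] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[15] À. Miranda-Pascual, J. Parra-Arnau, and T. Strufe. The adverse effects of omitting records in differential privacy. arXiv:2601.05180.

[16] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

[17] X. Wu, W. Wu, C. Zeng, and J. F. Naughton. Suppression strikes back: On the interaction of thresholding and differential privacy. Manuscript.

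[18] L. Yu. Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051.

[19] C. Zeng, J. F. Naughton, and J.-Y. Cai. On differentially private frequent itemset mining. *PVLDB*, 6(1):25–36, 2012.

## APPENDIX

## A. PROOFS

### A.1 Proof of Fact 1

PROOF. Assume (1), and let $\mathcal M$ be $(\varepsilon,\delta)$-differentially private with $\varepsilon>0$. For any event $E$, the function
$$f(Y)=\Pr[\mathcal M(Y)\in E]+\frac{\delta}{e^\varepsilon-1}$$
is $\varepsilon$-smooth. Substituting it into (1) gives the guarantee of Definition 2. The case $\varepsilon=0$ follows by taking a limit.

Conversely, let $f>0$ be $\varepsilon$-smooth, and let $F$ be its maximum over the possible outputs on $D$ and $D'$. Let $\mathcal M(Y)$ be a bit with mean $p(Y)=\min\{f(Y),F\}/(2F)$. The function $p$ is $\varepsilon$-smooth. So is $1-p$, because for $Y\sim Y'$,
$$p(Y')-p(Y)\le(e^\varepsilon-1)/2\le(e^\varepsilon-1)(1-p(Y')).$$
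Thus $\mathcal M$ is $(\varepsilon,0)$-differentially private. Definition 2, applied to the event that the bit is one, gives (1). □

### A.2 Proof of Theorem 1

PROOF. Let $D_i=\lfloor E_i/\lambda\rfloor$ for independent standard exponentials $E_i$. With $\theta=e^{-\lambda}$, each count has law $\pi(c)=(1-\theta)\theta^c$. Let $I$ be an independent uniform type and $X=\mathcal P(D)_I$. Write $\nu_c$ for the law of $X$ given $D_I=c$.

Fix $I$ and the other counts, apply stability, and average. This gives $\nu_c(X>v+\rho)\le\nu_{c-1}(X>v)$ for $c\ge1$. Under $\nu_0$ we have $X=0$. Hence $T(v)=\Pr[X>v]$ satisfies, for $v\ge0$,
$$T(v+\rho)\le\sum_{c\ge1}\theta\,\pi(c-1)\,\nu_{c-1}(X>v)=\theta\,T(v).$$
At most $\ell$ types survive, so $T(0)\le\ell/d$. Therefore
$$\mathbb E|\mathcal P(D)|=d\sum_{v\ge0}T(v)\le\frac{\rho\ell}{1-\theta}.$$

The $i$-th largest of $d$ standard exponentials has mean $H_d-H_{i-1}$. Summing over $i\le\ell$ gives
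$$\mathbb E\,\mathrm{top}_\ell(D)\ge\frac{\ell(1+H_d-H_\ell)}{\lambda}-\ell.$$
Compare the two bounds and let $\lambda\to0$, which makes the additive loss negligible. Finally, $H_d\ge\ln d$ and $H_\ell\le1+\ln\ell$. □

### A.3 Proof of Lemma 1

PROOF. Parts (a) and (b) follow from the definitions, since the integers with a given rounding form an interval. Part (c) is trivial for $v=0$. For $v\ge1$, it can fail only if the grid meets $[(1-K^{-2})v,(1+K^{-2})v]$. This has probability at most
$$K\ln\frac{1+K^{-2}}{1-K^{-2}}\le\frac3K.\qquad\square$$

### A.4 Proof of Theorem 2

PROOF. Fix the coins and add a tuple of type $j$. If $\hat c$ changes, both outputs are empty by Lemma 1(b). Otherwise $b$ is unchanged. If the winner is also unchanged, each term in the minimum changes by at most $\rho$. If the winner changes, the new winner is $j$, and the old and new leads sum to at most one. The two outputs then contain at most $\rho$ tuples in total. This proves stability.

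For utility, let $c\ge1$ and $w\ge0$. Condition on the grid and on all noise except $E_i$. By the exponential tail, the probability that $i$ wins by more than $bw$ is at least $e^{-w}$ times the probability that $i$ wins. Averaging and summing over $i$ gives $\Pr[\Gamma>bw]\ge e^{-w}$.

Put $r_0=(1-1/K)\rho/(\ln(Kd)+K^3\rho)$, so that $\rho b\ge r_0c$. With probability at least $1-4/K$, we have $\tau(c)\ge\lfloor c/K^2\rfloor$ and $E_j\le\ln(Kd)$ for all $j$. On this event $\tau(c)>Kr_0c-1$, and the winner has
$$D_i\ge c-b\ln(Kd)\ge K^3r_0c.$$
Consequently, for $0\le w\le\ln K$,
$$\Pr\big[|\mathcal P(D)|+1>wr_0c\big]\ge e^{-w}-4/K.$$
Integrating over this range gives
$$\mathbb E\min\{|\mathcal P(D)|+1,\ r_0c\ln K\}\ge\Big(1-\frac{1+4\ln K}{K}\Big)r_0c\ge rc.$$
Since $Kr\ge r_0\ln K$, (2) follows. □

### A.5 Proof of Theorem 3

PROOF. Let $s=d/\ell$, $J=\lfloor(K-2)\ln\ln s\rfloor$, $B=2J^2$ and $\kappa=K/(K-1)$. Define
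$$N_0=K,\qquad N_{j+1}=(BN_j)^\kappa.$$
Then $\ln N_j+K\ln B=\kappa^j(\ln K+K\ln B)$, and $\kappa^J\le(\ln s)^{(K-2)/(K-1)}$. So once $s$ is large in terms of $K$, we have $N_J\le s/2$ and $J\ge(K-3)\ln\ln s\ge1$. Also $N_{j+1}\ge2N_j$, so $\sum_{j<J}N_j\le N_J$.

*The hard distribution.* Give each type an independent level. Level $j<J$ has probability $p_j=N_j/s$. Level $J$ has the remaining probability $p_J$, which is at least $1/2\ge N_J/s$. A type at level $j$ has count $(J-j)\sigma$, where $\sigma$ is a large integer.

Let $I$ be an independent uniform type and $X=\mathcal P(D)_I$. Let $\nu_j$ be the law of $X$ given that $I$ has level $j$. Since at most $\ell$ types survive, $dp_j\,\nu_j(X>0)\le\ell$. Hence
$$\nu_j(X>0)\le1/N_j\qquad(0\le j\le J).\tag{5}$$

*Large outputs are rare.* Set $h=K\rho\sigma$ and fix $j<J$. Let $\varepsilon=(\ln N_{j+1})/h$, which is at most $\varepsilon_0$ for large $\sigma$. For fixed $I$, the function $f(Y)=\exp(\varepsilon\min\{Y_I,h\})$ is $\varepsilon$-smooth. Fix the other counts, and apply (1) $\sigma$ times to move $I$ from level $j$ to level $j+1$. After averaging, (5) gives
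$$N_{j+1}\,\nu_j(X\ge h)\le e^{\rho\varepsilon\sigma}\big(1+N_{j+1}\,\nu_{j+1}(X>0)\big)\le2N_{j+1}^{1/K}.$$
Thus $\nu_j(X\ge h)\le2/(BN_j)$. Types at level $J$ keep nothing. The expected number of types that keep at least $h$ copies is therefore at most
$$\sum_{j<J}\ell N_j\cdot\frac{2}{BN_j}=\frac{\ell}{J}.$$
Each of them keeps at most $J\sigma$ copies. The other survivors keep at most $\ell h$ copies in total. So
$$\mathbb E|\mathcal P(D)|\le\ell\sigma(K\rho+1).$$

*The optimum is large.* The number of types at level $0$ is binomial with mean $K\ell$. By Chebyshev's inequality, it is below $\ell$ with probability at most $2/K$. Hence $\mathbb E\,\mathrm{top}_\ell(D)\ge(1-2/K)\ell J\sigma$. Letting $\sigma\to\infty$, the rate is at most
$$\frac{K\rho+1}{(1-2/K)J}\le\frac{K(K+1)}{(K-2)(K-3)}\cdot\frac{\rho}{\ln\ln s}\le\Big(1+\frac7K\Big)\frac{\rho}{\ln\ln s}.\qquad\square$$

### A.6 Proof of Lemma 2

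PROOF. We may assume that $t=\varepsilon h>0$ and $f(0)=1$. Let
$$F=\max\{f(Y_1),f(Y_2)\},\qquad w=\min\{S(u),1-S(u)\},\qquad\Phi(u)=\mathbb Ef(Q_u).$$
Smoothness gives $F\le e^t$ and $|f(Y_1)-f(Y_2)|\le F(1-e^{-2t})$. Therefore, for $u\ne u_0$,
$$\Phi(u)\ge(1-q)F\,(qe^{-t}+w),\qquad|\Phi'(u)|\le(1-q)F\,|S'(u)|\,(1-e^{-2t}).$$
The function $\Phi$ is continuous and piecewise continuously differentiable. It suffices to prove $|\Phi'|\le t\Phi$, which follows from
$$|S'(u)|\,(1-e^{-2t})\le t\,(qe^{-t}+w).\tag{6}$$

If $u<u_0$, then $|S'(u)|=w/2$, and (6) follows from $1-e^{-2t}\le2t$.

If $u>u_0$, put $T=e^{u-u_0}$. Then $w=qe^{-T}$ and $|S'(u)|=wT$. When $t\ge T$, the left side of (6) is at most $tw$. When $t<T$, we use that $(\sinh t)/t$ is increasing, so $(e^t-e^{-t})/t\le e^T/T$. This rearranges to
$$qe^{-T}\,T\,(1-e^{-2t})\le t\,qe^{-t},$$
which again gives (6). □

### A.7 Proof of Theorem 4

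PROOF. The output has at most one type $i$ and at most $x_i\le D_i$ copies of it, so the mechanism is a 1-projection.

*Obliviousness.* Fix the grid and add one tuple of type $j$. We verify (1) in both directions.

Consider an $x$-step. Each of $m$ and $n$ grows by at most one. If $\hat m$ or $\hat n$ changes, both outputs are empty by Lemma 1(b). Otherwise the parameters, candidates and scores are unchanged. With the same coins, the winner is the same, and the number of copies changes by at most one. So (1) holds.

Consider a $y$-step. The parameters and margins are unchanged, and we may assume that the mechanism passes the scaling step. If the new score of $j$ is not positive, nothing changes. If its score rises from $0$ to $1$, then $j$ replaces a dummy. In that case (3) gives $x_j=a$, so a win by $j$ yields the empty output, just as a win by the dummy did. We identify $j$ with that dummy.

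In every remaining case, then, one candidate's score rises from some $v$ to $v+1$, and the output attached to each candidate stays the same. Condition on the noise of the other $N-1$ candidates, and let $z$ be their largest noisy score. The two output laws are $Q_u$ and $Q_{u-1/b}$ from Lemma 2, with $u=(z-v)/b$. The lemma bounds the ratio of expectations in either direction by $e^{\varepsilon h/b}\le e^{\rho\varepsilon}$. Fact 1 now gives $\rho$-obliviousness.

*Utility.* Let $c=\mathrm{top}(D)$. We have $a<\hat m/K+1$, $\hat m\ge(1-1/K)m$ and $m>c/K-1$. Hence
$$(K-1)(\hat m-a)\ge(1-3/K)c-2K.\tag{7}$$
We may assume that the right side of (4) is positive. Then $(1-3/K)c>2K^3$, so $\hat m>a$ by (7). Since $n\le dm$, we have $N\le3Kd$. By (7) and $h>\rho b-1$, it follows that $h$ is at least the right side of (4). Also $h\le m/K^2$.

The following events all hold with probability at least $1-9/K$.

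- The independent coin in the suppression step does not erase the output. This fails with probability $1/K$.
- Both margins are at least $\lfloor m/K^2\rfloor\ge h$. This fails with probability at most $6/K$.
- All $N$ copies of $\xi$ are at most $u_0+\ln\ln N$. This fails with probability at most $1/K$.
- For a fixed type with $x_i=m$, its copy of $\xi$ is at least $-u_0$. This fails with probability at most $1/K$.

By (3), that fixed type has score at least $(K-1)(m-a)$. Since $u_0\le K$, on these events the winner's score before noise is at least
$$(K-1)(m-a)-b(2u_0+\ln\ln N)\ \ge\ b(K^3\rho-2u_0)\ >\ (K-1)h.$$
So the winner is a real type $i$ with $y_i>(K-1)(a+h)$. By (3), $x_i\ge a+h$. Exactly $h$ copies are output, which proves (4).

Finally, write the right side of (4) as $r_0c-2$. The stated $r$ satisfies $r\le(1-9/K)r_0$ and $Kr\ge r_0$, which gives (2). □

### A.8 Proof of Lemma 3

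PROOF. *Construction.* If $\ell\le K^4$, set $k=\ell$ and $g=1$. Otherwise set $k=K^3$ and $g=\lfloor\ell/k\rfloor$. In both cases $(1-1/K)\ell\le gk\le\ell$. Form $g$ groups, each with $G=Kk\le K^5$ blocks numbered $0,\dots,G-1$. Assign every type of the universe to an independent uniform block. Treat a block as empty if it receives more than $3d/\ell$ types.

Split $D=x+y$. For each block $B$, let $m_B$ be its largest $x$-count, and let $y^B$ be the restriction of $y$ to it. Draw independent $w_B$ uniformly from $[1-1/K,1]$, and set $z_B=\lfloor w_Bm_B\rfloor$. Within each group, let $z_*$ be the $(k+1)$-st largest $z_B$, and define the cap
$$C_B=\#\{v\in\mathbb Z:\ z_*<v\le z_B,\ \ v\equiv B\ (\mathrm{mod}\ G)\}.$$
Run the given 1-projection independently on each $y^B$, padded with zero counts. Truncate its output to $C_B$ copies, and return the sum over all blocks. At most $k$ caps per group are positive, so this is an $\ell$-projection.

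*Privacy.* Fix the assignment and the weights. An $x$-step raises at most one $z_B$, by one. If $z_*$ is unchanged, only $C_B$ can change, and by at most one. If $z_*$ rises, then $z_B$ equals $z_*$ both before and after the step, so $C_B$ stays zero. A single integer leaves the other ranges, and it counts toward at most one cap. In either case the output changes by at most one tuple under the same coins.

A $y$-step leaves the caps fixed and changes the input of one block. Fix the coins of the other blocks. Truncating each count at $C_B$ and adding a fixed database does not increase distances. So both (1) and fixed-coin stability are inherited.

*Utility.* Rank the types by decreasing count. The first $\lceil(1-1/K)gk\rceil$ types carry at least $(1-2/K)\mathrm{top}_\ell(D)$ tuples. Call one of them *good* if:

- no earlier type shares its block;
- fewer than $k$ earlier types share its group; and
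- its block receives at most $3d/\ell$ types.

Each condition fails with probability at most $1/K$. The first follows from a union bound. The second is automatic if $g=1$, and otherwise Chebyshev's inequality gives the bound $k/(k/K)^2=1/K$. The third follows from Markov's inequality, as the expected number of other types in the block is at most $2d/(K\ell)$.

The good types of a group occupy distinct blocks, and there are at most $k$ of them. Let $M$ be the sum, over all groups, of the $k$ largest values $m_B$ in the group. Then
$$\mathbb EM\ge(1-5/K)\,\mathrm{top}_\ell(D)/K-\ell.\tag{8}$$

Now fix the assignment and put $\gamma=1/(2G^2K^2)$. Call $B$ *crowded* if another block $B'$ of its group has $|w_Bm_B-w_{B'}m_{B'}|<\gamma m_B$. This has probability at most $2\gamma KG$. So in each group, the expected sum of $m_B$ over crowded blocks is at most $\max_Bm_B/K$.

Call $B$ *selected* if it is not crowded and is among the $k$ blocks of its group with the largest $w_Bm_B$. Since every weight lies in $[1-1/K,1]$,
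$$\mathbb E\sum_{B\text{ selected}}m_B\ge(1-2/K)M.\tag{9}$$

A selected block has $z_B-z_*\ge\gamma m_B-1$. We also have $K^2r\le\gamma/G$, and $\mathrm{top}(y^B)\le K(m_B+1)$ by (3). Therefore
$$C_B\ge\frac{\gamma m_B-1}{G}-1\ge Kr\cdot\mathrm{top}(y^B)-2.$$
By (2) and (3), this block keeps at least $r(K-1)m_B-4$ tuples in expectation. At most $\ell$ blocks are selected. Combining this with (8) and (9) gives
$$\mathbb E|\mathcal P(D)|\ge(1-8/K)\,r\cdot\mathrm{top}_\ell(D)-5\ell.\qquad\square$$

### A.9 Proof of Theorem 5

PROOF. The upper bounds on the rates are Theorems 1 and 3, together with the trivial bound of one.

For achievability, apply Theorems 2 and 4 on $\lfloor3d/\ell\rfloor$ types. For fixed $K$ and $\rho$, their values of $r$ tend to zero as $d/\ell\to\infty$, so Lemma 3 eventually applies. Letting $K\to\infty$ afterwards gives the leading constants. For the bounds uniform in $\rho$, take $K=100$ and replace $r$ by $\min\{r,K^{-20}\}$. □

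### A.10 Proof of Fact 2

PROOF. Take $K=100$ and $c=\mathrm{top}(D)$. If $c=0$, output $0$. Otherwise choose $i$ with probability proportional to $\max\{D_i-\hat c/2,0\}$. With probability $1/3$, output $\min\{\tau(c),\lfloor\hat c/2\rfloor\}$ copies of $i$, and otherwise output $0$. By Lemma 1(c), the rate is at least $(1-3/K)/(3K^2)$.

For two neighbors, share the grid and the last coin. If $\hat c$ changes, both outputs are empty. Otherwise one weight changes by at most one, and the total weight is at least $\hat c/2$. The choices can thus be coupled to differ with probability at most $2/\hat c$. The distance is at most $\hat c$ when they differ and at most one when they agree. Its expectation is at most $(2+1)/3=1$. □

### A.11 Proof of Theorem 6

PROOF. Let $\mu$ and $\nu$ be the output laws on $D\sim D'$. For every $\varepsilon$-smooth $f$, the coupling that defines $w_n$ gives $(\mathbb E_\mu f)^n\le e^{\varepsilon w_n}(\mathbb E_\nu f)^n$. Taking $n$-th roots shows that the condition in the theorem implies (1).

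Conversely, assume (1). Let $\Omega$ be the union of the two supports and $R$ its diameter, which we may assume is positive. Let $W$ be the earth mover's distance on $\Omega$. By Kantorovich duality, $W(\alpha,\beta)$ is the maximum of $\mathbb E_\alpha g-\mathbb E_\beta g$ over 1-Lipschitz $g$. Each such $g$ extends to a 1-Lipschitz function on all databases, and then $e^{\varepsilon g}$ is $\varepsilon$-smooth. Letting $\varepsilon\to0$ in (1) gives $W(\mu,\nu)\le\rho$.

*An entropy condition.* Suppose that $0<I=\mathrm{KL}(\alpha\|\mu)<\infty$. The variational formula for relative entropy and (1) give, for every $\varepsilon>0$,
$$\mathbb E_\alpha g\le\frac{I+\ln\mathbb E_\mu e^{\varepsilon g}}{\varepsilon}\le\rho+\frac{I+\ln\mathbb E_\nu e^{\varepsilon g}}{\varepsilon}.$$
By Lagrange duality, the infimum of the last fraction over $\varepsilon$ is $\max\{\mathbb E_\beta g:\mathrm{KL}(\beta\|\nu)\le I\}$. The minimax theorem then yields a single $\beta$ with
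$$\mathrm{KL}(\beta\|\nu)\le I,\qquad W(\alpha,\beta)\le\rho.\tag{10}$$

*The coupling.* Fix $\eta\in(0,1)$. It suffices, for large $n$, to couple the empirical distributions of the two sequences within $W$-distance $\rho+3\eta R$. An optimal matching of the samples, followed by a common uniform permutation, then gives $w_n\le n(\rho+3\eta R)$.

Suppose that no such coupling exists. By the weighted form of Hall's theorem, there are sets $\mathcal A,\mathcal B$ of empirical distributions with
$$\mu^n(\mathcal A)+\nu^n(\mathcal B)>1,\qquad W(\alpha,\beta)>\rho+3\eta R\ \text{ for all }\alpha\in\mathcal A,\ \beta\in\mathcal B.$$
By symmetry, assume $\nu^n(\mathcal B)>1/2$. For large $n$, the law of large numbers shows that $\mathcal B$ contains a point within $\eta R$ of $\nu$. Hence every $\alpha\in\mathcal A$ has $W(\alpha,\mu)>2\eta R$. By Pinsker's inequality,
$$I=\min_{\alpha\in\mathcal A}\mathrm{KL}(\alpha\|\mu)\ge8\eta^2,$$
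and $I$ is finite because $\mu^n(\mathcal A)>0$.

Take a minimizer $\alpha$, and take $\beta$ from (10). The mixture $(1-\eta)\beta+\eta\nu$ is within $\eta R$ of $\beta$, and its divergence from $\nu$ is at most $I-8\eta^3$. Divergence from $\nu$ is uniformly continuous on distributions over the support of $\nu$. So for large $n$ we can round the mixture to an empirical distribution $\beta'$ with
$$W(\alpha,\beta')\le\rho+2\eta R,\qquad\mathrm{KL}(\beta'\|\nu)\le I-4\eta^3.$$
Then $\beta'\notin\mathcal B$. The standard bounds on probabilities of empirical distributions [7, Chapter 11] give, for large $n$,
$$\nu^n(\beta')\ge(n+1)^{-|\Omega|}e^{-n(I-4\eta^3)}\ge(n+1)^{|\Omega|}e^{-nI}\ge\mu^n(\mathcal A).$$
This contradicts $\mu^n(\mathcal A)+\nu^n(\mathcal B)>1$. Every requirement on $n$ depends only on $\mu$, $\nu$ and $\eta$. Letting $\eta\to0$ completes the proof. □
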